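# A SHORT PROOF OF FAST LOCAL CONVERGENCE FOR A SUBSPACE TRUST-REGION METHOD FOR BOUND-CONSTRAINED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the local convergence rates of the subspace trust-region method of Bellavia and Morini. The hypotheses are theirs: the iterates converge to a zero of $F$ where the Jacobian is nonsingular and locally Lipschitz, and, for elliptical trust-regions, the scaled inexact Newton steps tend to zero. Convergence is superlinear if the forcing terms $\eta_k$ tend to zero, and quadratic if $\eta_k=O(\|F(x_k)\|)$. The first trial step is eventually accepted if the zero is interior, or if $\kappa\limsup\eta_k<1$, where $\kappa$ is the condition number of the Jacobian at the zero. The preprint of Bellavia and Morini asserts acceptance without either restriction. An example shows that this is false and that the constant $1$ cannot be increased.

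**Key words.** nonlinear systems with simple bounds, trust-region methods, inexact Newton methods, forcing terms, local convergence.

**1. Introduction.** The unknowns of a nonlinear model often represent quantities, such as concentrations or voltages, that must stay in a prescribed range. This leads to the problem

$$(1.1)\qquad F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n:\ l\le x\le u\},$$

where $F$ is a $C^1$ map from an open neighbourhood of $\Omega$ to $\mathbb R^n$ and some of the bounds may be infinite.

The affine scaling technique of Coleman and Li [5] was adapted to (1.1) in [1, 2]. For large $n$, Bellavia and Morini [3] proposed the SIATR method, which solves the trust-region problem on a subspace containing an inexact Newton step [6]. Fast local convergence has also been established for related trust-region algorithms by Kanzow and Klug [10], Porcelli [12], and Bellavia and Pieraccini [4]. Gonçalves and Oliveira [9] and de Oliveira and Ferreira [7] analyse projected inexact Newton iterations, which are purely local and have no acceptance test.

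The subject of this paper is the main result of [3], Theorem 4.3. It states that the first trial step is eventually accepted, and that suitable forcing terms give superlinear or quadratic convergence. Its proof uses four lemmas, an estimate of the length of the Cauchy step, five auxiliary quantities and four nested neighbourhoods. We replace these by one elementary lemma and one chain of inequalities. The chain shows that the trial step is itself an inexact Newton step, with the forcing term multiplied by about the condition number $\kappa$ of the Jacobian. Acceptance and both rates follow directly. We know of no shorter proof.

The two rate assertions are proved under exactly the hypotheses of [3]. The acceptance assertion needs a correction. It is stated in [3] for arbitrary forcing terms $\eta_k\in[0,1)$, although the argument there requires them to be small. We prove it when $\kappa\limsup\eta_k<1$, which covers both rate regimes, and also for all forcing terms when the solution is interior. We then show that the unrestricted assertion is false. Our numbering and our comments on [3] refer to the preprint; we have not compared it with the journal version.

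The ingredients of the proof are known. The two inequalities of Lemma 4.1, and the idea of using them in succession, come from [2, 3]. Treating a trust-region step as an inexact Newton step, and bounding its length through its residual, follows Eisenstat and Walker [8]. Identity (4.4) is standard, and it is combined with a projection in [7]. Bounds on the forcing terms by an inverse condition number occur in [7, 9, 11]. Our contribution is the shortened argument and the results of §5.

The steps and tests of the method are recalled in §2 and §3. The proof is in §4, and §5 deals with larger forcing terms.

**1.1. Notation.** Vector norms are Euclidean and matrix norms are the induced ones. We write $F_k=F(x_k)$ and $F_k'=F'(x_k)$, and similarly for other functions. The $i$-th component of $x_k$ is $(x_k)_i$. The relation $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$ as $k\to\infty$.

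**2. Preliminaries.** The definitions in this section and the next are those of [3]. At an iterate $x_k\in\operatorname{int}(\Omega)$, the merit function and its model are

$$f(x)=\tfrac12\|F(x)\|^2,\qquad m_k(p)=\tfrac12\|F_k+F_k'p\|^2 .$$

The scaling matrix is $D(x)=\operatorname{diag}(v_i(x)^{-1/2})$, where

$$v_i(x)=\begin{cases}u_i-x_i&\text{if }(\nabla f(x))_i<0,\\ x_i-l_i&\text{if }(\nabla f(x))_i>0,\\ \min\{x_i-l_i,\ u_i-x_i\}&\text{if }(\nabla f(x))_i=0,\end{cases}$$

and any infinite value is replaced by $1$. The trust-region of radius $\Delta$ is $\{p:\|G_kp\|\le\Delta\}$, with either $G_k=I$ for all $k$ or $G_k=D_k$ for all $k$.

Let $d_k=-D_k^{-2}\nabla f_k$, and let $\hat\tau_kd_k$ minimize $m_k$ among the multiples of $d_k$ in the trust-region. The generalized Cauchy step $p_c(\Delta)$ equals $\hat\tau_kd_k$ if $x_k+\hat\tau_kd_k\in\operatorname{int}(\Omega)$. Otherwise it is a fixed fraction $\theta\in(0,1)$ of the step along $d_k$ to the boundary of $\Omega$. Steps are judged by the ratios

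$$\rho_c(p)=\frac{m_k(0)-m_k(p)}{m_k(0)-m_k(p_c(\Delta))},\qquad \rho_f(p)=\frac{f(x_k)-f(x_k+p)}{m_k(0)-m_k(p)} .$$

If $\nabla f_k\ne0$, then $m_k$ decreases strictly along the segment from $0$ to $p_c(\Delta)$. In particular, the denominator of $\rho_c$ is positive.

**3. The subspace method.** Fix $\Delta_{\min}>0$ and $\alpha,\beta_1,\beta_2,\delta\in(0,1)$. Given a forcing term $\eta_k\in[0,1)$ and a radius $\Delta$, the trial step $p(\Delta)$ is built in three stages.

First, a subspace $S_k$ is chosen such that a minimizer $p_k$ of $m_k$ on $S_k$ satisfies

$$(3.1)\qquad \|F_k+F_k'p_k\|\le\eta_k\|F_k\|,$$

and $p_{tr}(\Delta)$ is taken to solve

$$(3.2)\qquad \min\{m_k(p):\ p\in S_k,\ \|G_kp\|\le\Delta\}.$$

Second, the point $y=x_k+p_{tr}(\Delta)$ is moved to the point $\bar y=x_k+\bar p_{tr}(\Delta)$ of $\Omega$ given by

$$(3.3)\qquad \bar y_i=\begin{cases}l_i+\min\{\alpha((x_k)_i-l_i),\ l_i-y_i\}&\text{if }y_i\le l_i,\\ y_i&\text{if }l_i<y_i<u_i,\\ u_i-\min\{\alpha(u_i-(x_k)_i),\ y_i-u_i\}&\text{if }y_i\ge u_i.\end{cases}$$

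Third, if $\rho_c(\bar p_{tr}(\Delta))\ge\beta_1$, then $p(\Delta)=\bar p_{tr}(\Delta)$. Otherwise $p(\Delta)$ is the convex combination of $\bar p_{tr}(\Delta)$ and $p_c(\Delta)$ at which $\rho_c=\beta_1$.

SIATR METHOD. Given $x_0\in\operatorname{int}(\Omega)$, for $k=0,1,\dots$

1. Choose $\bar\Delta_k\ge\Delta_{\min}$ and $\eta_k\in[0,1)$.
2. Form $p(\Delta)$ for $\Delta=\bar\Delta_k,\ \delta\bar\Delta_k,\ \delta^2\bar\Delta_k,\dots$ until $\rho_f(p(\Delta))\ge\beta_2$.
3. Set $x_{k+1}=x_k+p(\Delta)$.

If the subspace is changed during Step 2, then $p_k$ refers to the first one. A sequence generated by the method is understood to be infinite and strictly feasible, with $\nabla f_k\neq0$, so that all the quantities above are defined.

**4. Convergence analysis.** Let $x^*$ be a solution of (1.1). We use one smoothness hypothesis.

Assumption 1: $F'$ is Lipschitz continuous on a ball centred at $x^*$.

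When $x_k\to x^*$, this follows from Assumption 1 of [3]. Integrating $F'$ along a segment gives, uniformly for $x,y$ in that ball,

$$(4.1)\qquad F(y)=F(x)+F'(x)(y-x)+O(\|y-x\|^2).$$

The lemma below says that the second stage does not increase the distance to a solution, and that the third does not increase the model.

LEMMA 4.1. *For every $\Delta>0$ and every $z\in\Omega$,*

$$(4.2)\qquad \|x_k+\bar p_{tr}(\Delta)-z\|\le\|x_k+p_{tr}(\Delta)-z\|,$$

$$(4.3)\qquad m_k(p(\Delta))\le\min\{m_k(\bar p_{tr}(\Delta)),\ m_k(0)\}.$$

*Proof.* If $y_i\le l_i$ in (3.3), then

$$|\bar y_i-z_i|\le(\bar y_i-l_i)+(z_i-l_i)\le(l_i-y_i)+(z_i-l_i)=|y_i-z_i|.$$

The case $y_i\ge u_i$ is symmetric, and the other components are unchanged. This proves (4.2). Inequality (4.3) holds because $\rho_c(p(\Delta))=\max\{\rho_c(\bar p_{tr}(\Delta)),\beta_1\}$. $\square$

We can now prove the main result.

THEOREM 4.2. *Let the sequence $\{x_k\}$ generated by the SIATR method converge to a solution $x^*$ of (1.1). Let Assumption 1 hold, let $F'(x^*)$ be nonsingular, and put $\kappa=\|F'(x^*)\|\,\|F'(x^*)^{-1}\|$. If $G_k=D_k$, assume also that $\|D_kp_k\|\to0$.*

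- *(a) If $\kappa\limsup\eta_k<1$, then $\rho_f(p(\bar\Delta_k))\to1$, so $p(\bar\Delta_k)$ is accepted for all large $k$.*
- *(b) If $\eta_k\to0$, then $x_k\to x^*$ superlinearly.*
- *(c) If $\eta_k=O(\|F_k\|)$, then $x_k\to x^*$ quadratically.*

*Proof.* Write $s_k=p(\bar\Delta_k)$ and $\bar p_k=\bar p_{tr}(\bar\Delta_k)$, and let $k$ be large. The matrices $F_k'$ and their inverses are bounded, and $\kappa_k=\|F_k'\|\,\|(F_k')^{-1}\|\to\kappa$. By (4.1), $F_k=F_k'(x_k-x^*)+O(\|x_k-x^*\|^2)$. Hence $\|F_k\|\asymp\|x_k-x^*\|$ and, with a remainder independent of $q\in\mathbb R^n$,

$$(4.4)\qquad F_k+F_k'q=F_k'(x_k+q-x^*)+O(\|F_k\|^2).$$

Any $q$ with $m_k(q)\le m_k(0)$ satisfies $\|F_k'q\|\le2\|F_k\|$, so $p_k$ and $s_k$ are $O(\|F_k\|)$. Thus $\|G_kp_k\|\to0$ for either choice of $G_k$. Since $\bar\Delta_k\ge\Delta_{\min}$ and $m_k$ is strictly convex, $p_{tr}(\bar\Delta_k)=p_k$. Therefore

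$$(4.5)\qquad\begin{aligned}\|F_k+F_k's_k\|&\le\|F_k+F_k'\bar p_k\|&&\text{by (4.3)}\\ &\le\|F_k'\|\,\|x_k+\bar p_k-x^*\|+O(\|F_k\|^2)&&\text{by (4.4)}\\ &\le\|F_k'\|\,\|x_k+p_k-x^*\|+O(\|F_k\|^2)&&\text{by (4.2)}\\ &\le\kappa_k\eta_k\|F_k\|+O(\|F_k\|^2)&&\text{by (4.4), (3.1).}\end{aligned}$$

Put $a_k=\|F(x_k+s_k)\|/\|F_k\|$ and $b_k=\|F_k+F_k's_k\|/\|F_k\|$. By (4.1), $a_k-b_k=O(\|s_k\|^2/\|F_k\|)=O(\|F_k\|)$. If $\kappa\limsup\eta_k<1$, then $\limsup b_k<1$ by (4.5), and so

$$\rho_f(s_k)=\frac{1-a_k^2}{1-b_k^2}\longrightarrow1 .$$

This proves (a). Its hypothesis also holds in cases (b) and (c), so eventually $x_{k+1}=x_k+s_k$. Then (4.5) gives

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\asymp\frac{\|F_{k+1}\|}{\|F_k\|}=a_k=O(\eta_k+\|F_k\|).$$

The right-hand side tends to zero in case (b) and is $O(\|x_k-x^*\|)$ in case (c). $\square$

The only property of $p_{tr}(\Delta)$ used here is that it equals $p_k$ when $\|G_kp_k\|\le\Delta$. The theorem therefore also covers the approximate subproblem solvers of [3, §5].

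**5. Larger forcing terms.** Nothing in this section is needed for Theorem 4.2. We examine the assertion in [3, Theorem 4.3] that $p(\bar\Delta_k)$ is eventually accepted whatever the forcing terms. The proof there needs the quantity $\sigma_k$ of [3, (4.17)] to be small, but $\sigma_k\ge8\kappa^2\eta_k$, so it does not cover arbitrary $\eta_k$. At interior solutions the assertion is nevertheless true.

PROPOSITION 5.1. *Under the standing hypotheses of Theorem 4.2, if $x^*\in\operatorname{int}(\Omega)$, then $\rho_f(p(\bar\Delta_k))\to1$ for every choice of $\eta_k\in[0,1)$.*

*Proof.* As before, $p_k$ and $s_k$ are $O(\|F_k\|)$, and eventually $p_{tr}(\bar\Delta_k)=p_k$. For large $k$ the point $x_k+p_k$ is interior, so $s_k$ is a convex combination of $p_k$ and $p_c(\bar\Delta_k)$. If $q$ is either of these two steps, then $t\mapsto m_k(tq)$ is nonincreasing on $[0,1]$, whence $(F_k+F_k'q)^TF_k'q\le0$. The left-hand side is convex in $q$, so the same inequality holds for $s_k$. It is equivalent to

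$$m_k(0)-m_k(s_k)\ge\tfrac12\|F_k's_k\|^2 .$$

By (4.1), $f(x_k+s_k)-m_k(s_k)=O(\|F_k\|\,\|s_k\|^2)$. Hence $\rho_f(s_k)=1+O(\|F_k\|)$. $\square$

On the boundary the assertion can fail, even just above the threshold of Theorem 4.2(a). In the following example, (3.3) cancels the leading part of the predicted decrease, and the Cauchy step is too weak to trigger the safeguard of the third stage.

PROPOSITION 5.2. *For every $\varepsilon>0$ there is a problem (1.1), with $n=3$ and $F'$ bounded and Lipschitz on $\mathbb R^3$, that has the following property. For $G_k=I$, a constant forcing term $\eta$, and suitable parameters, subspaces and radii, the SIATR iterates converge to a solution with nonsingular Jacobian, $\kappa\eta<1+\varepsilon$, and*

$$f(x_k+p(\bar\Delta_k))>f(x_k)\qquad\text{for every }k .$$

*Proof.* Fix $\xi\in(0,1)$ and put

$$h=\frac{1+\xi^2}{1+2\xi-\xi^2},\qquad \sigma=\frac{1-\xi^2}{1+2\xi-\xi^2},\qquad \mu=\frac{(1-\sigma)^2}{\sigma},\qquad \omega=\mu\,(h^{-3/2}-1).$$

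Then $0<\sigma<1$ and $\xi<h<1$. Moreover, $h-\xi=\sigma(1-\xi)$ and $1-h\xi=\sigma(1+\xi)$. Let

$$\Omega=[0,\infty)^2\times\mathbb R,\qquad H=\begin{pmatrix}1&h&0\\ h&1&0\\ 0&0&\omega\end{pmatrix},\qquad A=H^{1/2}.$$

Let $P$ exchange the first two coordinates, and define

$$x_k=P^k(\xi h^k,\,h^k,\,h^{3k/2})^T,\qquad y_k=h^kP^k(1,\xi,0)^T,\qquad z_k=h^kP^k(1,-\xi,0)^T,$$

$$w_k=h^kP^k(1-\xi,\,-1-\xi,\,0)^T,\qquad e_k=(0,0,h^{3k/2})^T .$$

Since $P$ commutes with $H$, direct substitution gives

$$(5.1)\qquad z_k-x_k=w_k-e_k,\qquad q_k:=x_{k+1}-x_k=\sigma w_k-(1-h^{3/2})e_k,$$

$$(5.2)\qquad w_k^THz_k=0,\qquad w_k^THw_k=(1-\sigma)\|w_k\|^2 .$$

We shall arrange that the $x_k$ are the iterates and the $y_k$ are the rejected trial points.

*The function.* Choose a smooth $\phi:\mathbb R^3\to\mathbb R$ with $\phi(0)=1$ and support in $\{\|x\|\le(1-h)/3\}$. Set

$$F(x)=Ax+\omega\sum_{j\ge0}h^j\,\phi\big(h^{-j}(x-y_j)\big)\,Ay_j .$$

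The larger of the first two coordinates equals $h^j$ at both $x_j$ and $y_j$. So, for $k\ne j$, the point $y_j$ is at distance at least $(1-h)\max\{h^j,h^k\}$ from $x_k$ and from $y_k$. Also $\|y_j-x_j\|\ge(1-\xi)h^j\ge(1-h)h^j$. Hence the terms of the sum have disjoint supports, which contain neither the origin nor any $x_k$.

The $j$-th term is $O(h^{2j})$, its first derivatives are $O(h^j)$, and its second derivatives are bounded uniformly in $j$. Thus $F$ is $C^1$, and $F'$ is bounded and Lipschitz. Furthermore,

$$F(0)=0,\qquad F'(0)=F_k'=A,\qquad F_k=Ax_k,\qquad F(y_k)=(1+\omega h^k)Ay_k .$$

*The subspaces.* At $x_k$ the model is $m_k(q)=\frac12(x_k+q)^TH(x_k+q)$. Use $S_k=\operatorname{span}\{w_k,e_k\}$ throughout iteration $k$. By (5.1) and (5.2), $z_k-x_k\in S_k$ and $Hz_k\perp S_k$, so $p_k=z_k-x_k$. With $N_\pm=1+\xi^2\pm2h\xi$, we have

$$(5.3)\qquad 2m_k(0)=N_+h^{2k}+\omega h^{3k},\qquad 2m_k(y_k-x_k)=N_+h^{2k},\qquad 2m_k(p_k)=N_-h^{2k}.$$

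Therefore (3.1) holds with the constant forcing term $\eta\in(0,1)$ given by

$$\eta^2=\frac{N_-}{N_+}=\frac{1-\xi^2}{1+4\xi-\xi^2}.$$

*Every radius $\Delta\ge\|p_k\|$ is rejected.* Take $\alpha=\xi$. Then $p_{tr}(\Delta)=p_k$, and (3.3) sends $z_k$ to $y_k$. The gradient $\nabla f_k=Hx_k$ has positive entries, so $D_k^{-2}=\operatorname{diag}((x_k)_1,(x_k)_2,1)$. It follows that

$$|\nabla f_k^Td_k|=Ch^{3k},\qquad d_k^THd_k\ge\omega^3h^{3k},\qquad\text{where } C=\xi(\xi+h)^2+(1+h\xi)^2+\omega^2 .$$

No multiple of $d_k$ decreases $m_k$ by more than $(\nabla f_k^Td_k)^2/(2d_k^THd_k)\le C^2h^{3k}/(2\omega^3)$. By (5.3), $\rho_c(y_k-x_k)\ge\omega^4/C^2$. Choose

$$\beta_1=\min\{\omega^4/C^2,\ 1-h^2\}.$$

Then $p(\Delta)=y_k-x_k$. This step is rejected, because $N_+>1$ gives

$$2f(y_k)=(1+\omega h^k)^2N_+h^{2k}>N_+h^{2k}+\omega h^{3k}=2f(x_k).$$

*The radius $\Delta=\|q_k\|$ leads to $x_{k+1}$.* By (5.1), $x_{k+1}=z_k-(1-\sigma)w_k+h^{3/2}e_k$. By (5.2), the inner products of $Hx_{k+1}+\mu q_k$ with $w_k$ and $e_k$ are

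$$\big(\mu\sigma-(1-\sigma)^2\big)\|w_k\|^2=0,\qquad \big(\omega h^{3/2}-\mu(1-h^{3/2})\big)\|e_k\|^2=0 .$$

So $q_k$ is the unique minimizer of $m_k(q)+\frac\mu2\|q\|^2$ on $S_k$, and hence the unique solution of (3.2) for this radius. The point $x_{k+1}$ is interior, so (3.3) leaves it unchanged. Also $m_k(q_k)=f(x_{k+1})\le h^2m_k(0)$, whence $\rho_c(q_k)\ge1-h^2\ge\beta_1$ and $\rho_f(q_k)=1$. Thus $p(\Delta)=q_k$, and this step is accepted.

*The radii.* Let $\delta=\min\{\sigma,\,1-h^{3/2}\}$. Since $w_k\perp e_k$, (5.1) gives $\|q_k\|\ge\delta\|p_k\|$. Choose $\bar\Delta_k=\delta^{-j_k}\|q_k\|$, with an integer $j_k\ge1$ so large that $\bar\Delta_k\ge\Delta_{\min}$. The first $j_k$ radii tried are at least $\|p_k\|$, and the next one is $\|q_k\|$. By induction, the method started at $x_0$ generates $\{x_k\}$. This sequence converges to the solution $x^*=0$, and every first trial step increases $f$.

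*The threshold.* As $\xi\to1$ we have $\sigma\to0$, $h\to1$ and $(1-h)/\sigma=2\xi/(1+\xi)\to1$, so $\omega\to3/2$. For $\xi$ close to $1$, the extreme eigenvalues of $H$ are therefore $1\pm h$, and

$$\kappa^2\eta^2=\frac{1+h}{1-h}\,\eta^2=\frac{(1+\xi)^2}{\xi(1+4\xi-\xi^2)}\longrightarrow1 .$$

Taking $\xi$ close enough to $1$ gives $\kappa\eta<1+\varepsilon$. $\square$
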